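# Safe Exploration Can Make Softmax Policy Gradient Doubly Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe exploration in reinforcement learning from human feedback (RLHF) asks that no policy used during training violate a harmlessness constraint. Log-barrier policy gradient meets this requirement and converges globally in $\widetilde O(\varepsilon^{-2})$ iterations, provided the Fisher information is uniformly non-degenerate. We ask what remains of this guarantee for the softmax class, which has no approximation error but no uniform Fisher bound.

We construct a single-turn problem with two prompts, two constraints and $\mathrm{poly}(n)$ responses. From the uniform policy, plain policy gradient reaches a strictly feasible, nearly optimal policy in $\mathrm{poly}(n)$ steps. In contrast, **every** method that takes short steps along Lagrangian gradients and keeps its iterates feasible needs step sizes summing to $2^{2^{\Omega(n)}}$ to reach constant accuracy. This holds even if its step sizes and bounded multipliers are chosen with full knowledge of the problem. In particular, the ZO-LBPG algorithm of Chen et al. (2026) can need doubly exponentially many rounds of feedback. We also prove a doubly exponential upper bound for the barrier gradient flow on a class of problems that contains our example.

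## 1 Introduction

Safe RLHF maximizes helpfulness under harmlessness constraints. Primal–dual methods control the constraints on average over training (Liu et al., 2026). Chen et al. (2026) require feasibility of each executed policy. Building on Usmanova et al. (2024) and Ni and Kamgarpour (2025), they achieve it with a zeroth-order log-barrier policy gradient method, ZO-LBPG.

Their convergence theorem has two policy-dependent constants. The transfer error determines the final accuracy, and it is zero for softmax policies. The smallest non-zero Fisher eigenvalue $\mu_F$ determines the number of iterations, $\widetilde O(\mu_F^{-1}\varepsilon^{-2})$.

**For softmax policies, however, $\mu_F$ has no uniform positive lower bound.** The proof needs the bound only at the iterates, so one might expect a finer analysis to remove the assumption. The most promising case is a single turn started from the uniform policy, where unconstrained policy gradient is known to converge in polynomial time (Mei et al., 2020a).

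We show that no such analysis exists, and that the obstacle is feasibility itself. Our example uses two effects. First, a prompt that is held between two responses for time $\Psi$ needs time about $\Psi^2$ to move on to a third. Second, the constraints can force one prompt to stay between two responses whenever the other is waiting to move on. The prompts pass the delay back and forth, and each exchange nearly squares it. Our contributions are the following.

- **A price of safe exploration.** Within one class of gradient methods, requiring feasible iterates raises the cost from polynomial to doubly exponential. Normalizing the gradient still leaves exponentially many iterations (Theorem 1).
- **A limit on ZO-LBPG.** The example meets every assumption of Chen et al. except the Fisher bound, with polynomial smoothness, margin and constraint-qualification constants. Their algorithm needs $2^{2^{\Omega(n)}}$ rounds on it, even with gradient errors proportional to the barrier parameter (Corollary 1).
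- **The worst-case order.** On single-turn problems that constrain one utility, the barrier flow always succeeds in doubly exponential time (Theorem 2). A single constraint can already force this behavior (Corollary 2).

## 2 Safe Gradient Runs

**CMDP.** A single-turn problem draws one of $S$ prompts uniformly. The policy selects a response $a$ and earns helpfulness $r(s,a)\in[0,1]$ and harmlessness utilities $g_i(s,a)\in[0,1]$. The process then enters an absorbing state with zero payoffs, so the values do not depend on the discount factor $\gamma$.

**Problem.** We use softmax policies $\pi_\theta(a\mid s)\propto e^{\theta_{s,a}}$ and solve
$$\max_\theta V_r(\theta)\quad\text{s.t.}\quad \alpha_i(\theta):=V_{g_i}(\theta)-b_i\ge0,\quad i\in[m].$$
The $\alpha_i$ are the *margins*. The *gap* of $\theta$ is $V_r^*-V_r(\theta)$, where $V_r^*$ is the optimum over all feasible policies. For any payoff $f$,
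$$\frac{\partial V_f}{\partial\theta_{s,a}}=\frac1S\,\pi_\theta(a\mid s)\Big(f(s,a)-\mathbb E_{b\sim\pi_\theta(\cdot\mid s)}f(s,b)\Big).\tag{1}$$
In particular, $\|\nabla V_f\|\le\|\nabla V_f\|_1\le1$ when $f\in[0,1]$.

We let the number of responses depend on the prompt. To obtain a common action set, split each response of a prompt into equally many identical actions that share its logit.

**Gradient runs.** The lower bound concerns the following sequences.

**Definition 1 (Safe run).** A *$(\Lambda,h)$-run* is a sequence $\theta^{(0)}=0,\theta^{(1)},\dots,\theta^{(T)}$ with
$$\theta^{(t+1)}=\theta^{(t)}+\psi_t\Big(\nabla V_r(\theta^{(t)})+\sum_i\lambda_{i,t}\nabla V_{g_i}(\theta^{(t)})\Big)+e_t,$$
where, for all $t$,
$$\psi_t\ge0,\qquad 1+\sum_i|\lambda_{i,t}|\le\Lambda,\qquad \|\theta^{(t+1)}-\theta^{(t)}\|_\infty\le h,\qquad \Big\|\sum_{u\le t}e_u\Big\|_\infty\le h.$$
The run is *safe* if all its iterates are feasible.

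No rule is imposed on the multipliers, and the step sizes $\psi_t$ may be arbitrarily large. Barrier, penalty and primal–dual gradient methods with bounded multipliers and short steps all qualify. We do not restrict auxiliary policies, so the lower bound also applies under the stricter safety notion of Chen et al.

**Log-barrier methods.** For $\eta>0$, let $B=V_r+\eta\sum_i\log\alpha_i$. The *barrier flow* is $\dot\theta=\nabla B(\theta)$ with $\theta(0)=0$.

ZO-LBPG uses human judgments to form gradient estimates of accuracy $w_g$ and lower confidence bounds $\underline\alpha_i$ on the margins. Substituting these into $\nabla B$ gives a direction $\widehat g_t$. The algorithm stops if $\|\widehat g_t\|\le\eta/2$, and otherwise moves by $\psi_t\widehat g_t$.

## 3 Instance Development

### 3.1 Two interlaced prompts

Fix integers $n\ge4$ and $\Lambda\ge1$, and set
$$D=2n+1,\qquad R=\Lambda D^2,\qquad h=\frac1{1000R^2},\qquad W=R^{100},\qquad K=W+2n.$$
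We have not optimized the exponents. For $0<\nu\le1/(16D)$, the instance $\mathcal M(n,\Lambda,\nu)$ has two prompts, and each response $a$ has a *position* $x_a$.

- Prompt 1 has one response at each of $\pm\frac12,\pm\frac32,\dots,\pm(n+\frac12)$.
- Prompt 2 has one response at each of $\pm1,\dots,\pm n$, and $W$ responses at $0$.

The payoffs and thresholds are
$$r(s,a)=1-\frac{(x_a-n)^2}{D^2},\qquad g_1(s,a)=\frac12+(-1)^s\frac{x_a}D,\qquad g_2=1-g_1,\qquad b_1=b_2=\frac12-\nu.$$
Let $\bar x_s$ be the mean position at prompt $s$. Then $V_{g_1}=\frac12+\frac{\bar x_2-\bar x_1}{2D}$, so every feasible policy satisfies
$$|\bar x_1-\bar x_2|\le2D\nu\le\tfrac18.\tag{2}$$
One may read the position as the level of detail of an answer. The constraints then ask that two groups of users receive equally detailed answers on average.

### 3.2 How the delay is squared

The copies of position $0$ make prompt 2 slow at first. By (2), prompt 1 must wait with its mean near $0$, and its mass gathers on $\pm\frac12$. After time $\Psi$, the other logits lie about $\log\Psi$ below these two.

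Gradient steps preserve the sum of a prompt's logits. When the logit at $-\frac12$ falls by $\log\Psi$, the logit at $\frac12$ therefore rises by about the same amount. The response at $\frac32$ is left with probability about $\Psi^{-2}$, and it needs time about $\Psi^2$ to recover.

During this time (2) holds prompt 2 between positions $0$ and $1$. The same argument then applies to prompt 2, starting from $\Psi^2$.

## 4 Theoretical Guarantees

Section 4.1 checks that the instance is otherwise benign. Sections 4.2 and 4.3 give the lower bounds, and Section 4.4 gives the upper bound. The proofs are in the appendices.

### 4.1 Assumptions

Let $\pi^*$ be uniform on the positions $n\pm\frac12$ at prompt 1 and choose position $n$ at prompt 2. It maximizes $V_r$ over all policies.

**Lemma 1 (Regularity).** *The instance has the following properties.*

1. *The uniform policy and $\pi^*$ both have margins $(\nu,\nu)$.*
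2. *Every feasible $\theta$ has $\|\nabla V_{g_i}(\theta)\|\ge\ell:=1/(22D^2)$. The extended Mangasarian–Fromovitz constraint qualification (MFCQ) of Chen et al. holds with this $\ell$ and $\nu_{\rm emf}=\nu/2$.*
3. *Their policy smoothness assumption holds with $M_g=\sqrt2$ and $M_h=1$, and the transfer error is zero.*

**Lemma 2 (Polynomial time without safety).** *Gradient ascent on $V_r$ with step size $h$ is a $(\Lambda,h)$-run. After $t$ steps its gap is at most $4K^2/(ht)$, and both margins are at least $\nu-4D^2K^2/(ht)$.*

A short feasible route to the optimum also exists. The mixtures of $\pi^*$ with the uniform policy keep both margins at $\nu$. They reach gap $\varepsilon$ by raising three logits by at most $\log(K/\varepsilon)$.

### 4.2 Safe exploration

**Theorem 1 (Price of safe exploration).** *Consider any safe $(\Lambda,h)$-run on $\mathcal M(n,\Lambda,\nu)$ whose last iterate has gap at most $1/100$. Then:*

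1. *$\sum_{t<T}\psi_t\ge2^{2^{n/4}}$.*
2. *$T\ge2^{n/4}$, whatever the step sizes.*
3. *At some iterate, one prompt gives probability at most $2^{-2^{n/4}}$ to each of its optimal responses. The smallest non-zero Fisher eigenvalue there is at most $2^{-2^{n/4}}$.*

Part 3 shows that evaluating $\mu_F$ only along the iterates cannot yield a polynomial bound, under any choice of multipliers in this class.

**Remark 1 (Scope).** Theorem 1 concerns Euclidean gradient methods and is not an information-theoretic bound. It does not cover natural gradients, momentum, entropy regularization or large injected noise. Some limit on the step length is necessary, because one enormous step along $\nabla V_r$ lands next to $\pi^*$.

### 4.3 Consequence for ZO-LBPG

**Corollary 1 (Rounds of human feedback).** *Fix $\gamma\in(0,1)$ and $n\ge4$. There are $\Lambda$, $1/\nu$ and $C_n$, all polynomially bounded in $n$ and $1/(1-\gamma)$, with the following property.*

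*Run ZO-LBPG on $\mathcal M(n,\Lambda,\nu)$ from the uniform policy, with iteration limit $T$ and confidence parameter $\delta$. Suppose the hyperparameters satisfy the hypotheses of Chen et al. (2026, Theorem 4.2) for the constants of Lemma 1, and that $w_g\le\eta/C_n$. With probability at least $1-T\delta$, the output has gap larger than $1/100$ unless the algorithm makes at least $2^{2^{n/4}}$ updates and $\eta\le C_n2^{-2^{n/4}}$.*

Chen et al. also take $w_g$ proportional to $\eta$. Our constant is smaller than theirs by a polynomial factor. The corollary is consistent with their convergence theorem, and it shows that the Fisher assumption cannot be dropped from that theorem.

### 4.4 Convergence in doubly exponential time

**Theorem 2 (Upper bound).** *Consider a single-turn problem with $S$ prompts and at most $K\ge2$ responses per prompt, constrained by $V_g\ge b$ or by $b\le V_g\le b'$. Let $\ell,\nu,\varepsilon\in(0,1]$. Suppose that the uniform policy has all margins at least $\nu$, and that $\|\nabla V_g\|\ge\ell$ wherever the smallest margin lies in $(0,\nu/2]$. Then the barrier flow with $\eta=\ell\nu\varepsilon/(32S^2K^4)$ stays strictly feasible and reaches gap at most $\varepsilon$ within time*
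$$\exp\exp\Big(\big(SK/(\ell\nu\varepsilon)\big)^{O(1)}\Big).$$

**Corollary 2 (Both exponentials are needed).** *For every $n\ge4$ there are two-prompt problems as in Theorem 2, with $K,1/\ell,1/\nu\le\mathrm{poly}(n)$, on which the barrier flow needs time at least $2^{2^{n/4}}$ to reach gap $\varepsilon$, for every $\eta\le\nu/4$. One can take $\varepsilon=1/100$ with two constraints, or $\varepsilon=\Theta(n^{-2})$ with a single constraint.*

## 5 Conclusion

For softmax gradient methods, the cost of keeping every iterate feasible can be doubly exponential. This occurs with one turn, two prompts and constraints that are inactive at the optimum. A polynomial guarantee for this policy class therefore requires more than new schedules for the multipliers and step sizes. We do not know whether Theorem 2 extends to a growing number of independent utilities.

# Appendices

## A Related Work

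**Slow softmax dynamics.** The closest result is that of Li et al. (2023), who show that unconstrained softmax policy gradient can need $|\mathcal S|^{2^{\Omega(1/(1-\gamma))}}$ iterations. The idea of delays that grow by a power at each stage is theirs. Their stages are the states of a long chain. Ours alternate between two prompts in a single turn, and the same instance is easy when feasibility is ignored. Mei et al. (2020b) study plateaus caused by unfavorable initialization, whereas our runs start from the uniform policy.

**Upper bounds.** Conservation of the logit sum is standard and is used by Agarwal et al. (2021). Lemma 2 follows the bandit argument of Mei et al. (2020a). Ding et al. (2020) obtain polynomial rates for constrained softmax policies with natural gradients, controlling the average violation.

**Safe exploration.** Ni and Kamgarpour (2025) show that barrier iterates can approach the boundary exponentially closely when extended MFCQ fails. Our instance satisfies that condition. We know of no earlier separation between safe and unsafe gradient runs that allows arbitrary bounded multiplier schedules.

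## B Regularity of the Instance (Proofs of Lemmas 1 and 2)

*Proof of Lemma 1.* Both mean positions equal $0$ under the uniform policy and $n$ under $\pi^*$. This gives part 1.

For part 2, recall that the positions are half-integers at prompt 1 and integers at prompt 2. By (2), one prompt has its mean $\bar x$ at distance at least $3/16$ from all its positions. At that prompt,
$$\sum_{x_a>\bar x}\pi(a)(x_a-\bar x)=\sum_{x_a<\bar x}\pi(a)(\bar x-x_a)\ge\frac3{32}.\tag{3}$$
One of these sums has at most $D$ terms. By (1), some coordinate of $\nabla V_{g_1}=-\nabla V_{g_2}$ has magnitude at least $3/(64D^2)\ge\ell$. The margins sum to $2\nu$, so at most one lies in $(0,\nu/2]$, and then $\theta$ is feasible. The normalized gradient of that constraint is the direction required by extended MFCQ.

For part 3, the score is a coordinate vector minus $\pi$, and the Hessian of $\log\pi(a)$ is $-C$ with $C=\operatorname{diag}\pi-\pi\pi^\top$. This gives $M_g$ and $M_h$. On each prompt's block, the Fisher matrix is $F=\frac{1-\gamma}2C$ and $\nabla V_f=\frac12Cf$. Hence $(1-\gamma)F^\dagger\nabla V_f$ equals $f$ up to an additive constant. Its inner product with the score is exactly the advantage. ∎

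*Proof of Lemma 2.* By (1), each step has length at most $h$. Fix a prompt and an optimal response $a^*$. Its advantage is nonnegative and is the largest one, so by induction its logit remains the largest. Thus $\pi_t(a^*)\ge1/K$.

Let $G_t$ be this prompt's contribution to the gap. The $a^*$ coordinate of the gradient is $\pi_t(a^*)G_t$, and $V_r$ is $1$-smooth. Therefore $G_{t+1}\le G_t-hG_t^2/(2K^2)$, which gives $G_t\le2K^2/(ht)$.

Each suboptimal response loses at least $1/D^2$, so these responses have total mass at most $2D^2G_t$. The two optimal responses of prompt 1 always have equal probabilities. Hence each prompt has $|\bar x_s-n|\le2D^3G_t$, and $|V_{g_1}-\frac12|$ is at most $D^2$ times the gap. ∎

## C The Lower Bound (Proof of Theorem 1)

Fix a run as in Theorem 1, and note that $R\ge81$. For a set $I\subseteq\{0,\dots,T-1\}$, write $\Psi(I)=\sum_{t\in I}\psi_t$. Since $\frac12\cdot0.49\cdot\frac{n^2-1}{4D^2}>\frac1{100}$, the assumption on the gap implies:
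$$\text{at time }T\text{, each prompt has mass less than }0.49\text{ on positions }x\le n/2.\tag{4}$$

### C.1 The reciprocal weights stay near a parabola

Fix one prompt, let $k$ be its number of responses, and omit it from the notation. Let $A_t(x)$ be half the advantage of position $x$ for the payoff $r+\sum_i\lambda_{i,t}g_i$. This is a quadratic in $x$ with leading coefficient $-\kappa$, where $\kappa=1/(2D^2)$. At every position, $|A_t|\le\Lambda/2=R\kappa$.

The gradient part of step $t$ is $\xi_t(a)=\psi_t\pi_t(a)A_t(x_a)$. It satisfies $\sum_a\xi_t(a)=0$. Since $\|e_t\|_\infty\le2h$, it also satisfies $|\xi_t(a)|\le3h$. Define
$$y_t(a)=\exp\Big(-\sum_{u<t}\xi_u(a)\Big),\qquad Z_t=\sum_ae^{\theta^{(t)}_a},\qquad Q_t(x)=1-\sum_{u<t}\frac{\psi_uA_u(x)}{Z_u}.$$
The leading coefficient of $Q_t$ is
$$U_t=\kappa\sum_{u<t}\frac{\psi_u}{Z_u}.$$
It never decreases, whatever the multipliers. When $U_t>0$, let $z_t$ be the minimizer of $Q_t$. We call $\Sigma_t=U_tZ_t$ the *sharpness*, and we set $u_0=1/(4R)$.

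**Lemma C.1 (Structure of a run).**

- (a) $\prod_ay_t(a)=1$, $\ \pi_t(a)y_t(a)Z_t\in[e^{-h},e^h]$, and $Z_t\ge1$.
- (b) $|y_t(a)-Q_t(x_a)|\le U_t/100$.
- (c) If $U_t\le u_0$, then $k/2\le Z_t\le3k$ and $\pi_t(a)\le4/k$.
- (d) $U_{t+1}-U_t\le(U_t+u_0)/(30R)$.
- (e) If $U_t\ge u_0$, then $|z_{t+1}-z_t|\le\min\{1/15,\ \Lambda\psi_t/(2\Sigma_t)\}$.

*Proof.* (a) We have $\sum_a\xi_u(a)=0$ and $|\theta_a^{(t)}+\log y_t(a)|\le h$. The AM–GM inequality then gives $Z_t\ge ke^{-h}\ge1$.

(b) Write $\Delta U=U_{t+1}-U_t$. By (a) and $|\xi_t(a)|\le3h$,
$$y_{t+1}(a)-y_t(a)=-\omega\,\frac{\psi_tA_t(x_a)}{Z_t}\quad\text{for some }\omega\in[e^{-4h},e^{4h}].$$
The fraction has magnitude at most $R\,\Delta U$, and $|\omega-1|\le5h$. Summing over the steps gives $|y_t(a)-Q_t(x_a)|\le5hRU_t\le U_t/100$. It also gives $|y_t(a)-1|\le2RU_t$.

(c) In this case $y_t(a)\in[\frac12,\frac32]$, and the claims follow from (a).

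(d) The second difference of $A_t$ over three consecutive positions is $-2\kappa$, so some response has $|A_t(x_a)|\ge\kappa/2$. For that response,
$$\Delta U\le2e^hy_t(a)|\xi_t(a)|\le8h(1+2RU_t)\le32hR(U_t+u_0)\le\frac{U_t+u_0}{30R}.$$

(e) Fix an interior position $p$ and let $N_t=\frac14\big(Q_t(p-1)-Q_t(p+1)\big)$, which equals $U_t(z_t-p)$. We have $N_0=0$ and $|N_{t+1}-N_t|\le R\,\Delta U/2$, so $|z_t-p|\le R/2$. Hence
$$|z_{t+1}-z_t|=\frac{|N_{t+1}-N_t-(z_t-p)\Delta U|}{U_{t+1}}\le\frac{R\,\Delta U}{U_t}=\frac{\Lambda\psi_t}{2\Sigma_t}.$$
By (d), $R\,\Delta U/U_t\le1/15$. ∎

### C.2 Waiting creates sharpness

**Lemma C.2.** *If $\Psi=\Psi(I)\ge R^{90}$ and $k\le\Psi^{0.6}$, then $\Sigma_t\ge\Psi^{0.95}$ for some $t\in I$.*

*Proof.* Let $M=\max\{k,\max_{t\in I}\Sigma_t\}$. For $t\in I$ we have $(U_t+u_0)Z_t\le2M$, using Lemma C.1(c) when $U_t\le u_0$. By Lemma C.1(d) and the inequality $\log(1+x)\ge x/2$ on $[0,1]$,
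$$\log\frac{U_{t+1}+u_0}{U_t+u_0}\ge\frac{\kappa\psi_t}{4M}\qquad(t\in I).$$
At the last $t\in I$ we have $U_t\le\Sigma_t\le M$, so $U_{t+1}+u_0\le2(M+u_0)$. Since $U$ is nondecreasing, summing over $I$ gives
$$\Psi\le8D^2M\log(10RM).$$
Put $\varrho=\Psi^{1/90}\ge R\ge81$. If $M<\Psi^{0.95}$, then $\varrho^{4.5}\le8\varrho\log(10\varrho^{91})\le736\varrho^2$, which is false. So $M\ge\Psi^{0.95}>k$, and the maximum is attained by some $\Sigma_t$. ∎

### C.3 Moving on squares the sharpness

Let $p\in[\frac12,\frac n2]$ be a position of the prompt. Each position $x\ge p$ carries exactly one response. We say the prompt is *split below $p$* if its mean position is within $\frac14$ of $p-\frac12$.

**Lemma C.3 (Squaring).** *Suppose the prompt is split below $p$ at time $t$ and $\Sigma_t\ge200kD$. Then $U_t>u_0$ and $z_t<p-\frac14$. At every later time $t'$ with $|z_{t'}-p|\le\frac14$,*
$$\Sigma_{t'}\ge\frac{\Sigma_t^2}{110\,kD^2},\qquad\text{and}\qquad\pi_{t'}(a)\le\frac3{\Sigma_{t'}}\ \text{ whenever }x_a\ne p.$$

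*Proof.* Lemma C.1(c) rules out $U_t\le u_0$.

*Step 1 (the mass is on $p-1$ and $p$).* Consider the two positions nearest to $z_t$, which are adjacent. At any other position, $Q_t$ exceeds its value at the nearest one by at least $U_t$. By Lemma C.1(a,b), each response there has $y_t(a)\ge0.98U_t$ and thus $\pi_t(a)\le2/\Sigma_t$.

These responses have total mass at most $1/(100D)$. Conditioning on the two nearest positions therefore changes the mean by at most $1/100$. It follows that the two positions are $p-1$ and $p$, and that each has mass at least $1/5$.

Let $a^+$ be the response at $p$, and let $a^-$ be a most likely response at $p-1$. Then
$$y_t(a^+)\le\frac6{Z_t},\qquad y_t(a^-)\le\frac{6k}{Z_t}\le\frac{U_t}{100}.\tag{5}$$
Consequently $|Q_t(p)|,|Q_t(p-1)|\le0.02U_t$. Since $Q_t(p)-Q_t(p-1)=U_t(2p-1-2z_t)$, we get $|z_t-p+\frac12|\le0.02$.

*Step 2 (upper bounds at time $t$).* Interpolation gives
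$$Q_t(p+j)=U_t\,j(j+1)+(j+1)Q_t(p)-jQ_t(p-1).$$
For a response at $p+j$, Lemma C.1(b) then yields
$$y_t(a)\le\begin{cases}U_t\,j\,(j+1.48),&j\ge1,\\ U_t\,|j|\,(|j|-0.96),&j\le-1.\end{cases}\tag{6}$$

*Step 3 (lower bounds at time $t'$).* We have $Q_{t'}(p+j)-Q_{t'}(p)\ge U_{t'}|j|(|j|-\frac12)$ and $y_{t'}(a^+)>0$. For $j\ne0$, Lemma C.1(b) gives
$$y_{t'}(a)\ge U_{t'}\,|j|\,(|j|-0.52).\tag{7}$$
With Lemma C.1(a), this proves the bound on $\pi_{t'}(a)$.

*Step 4 (the conserved product).* Compare (7) with (5) and (6), using $U_{t'}\ge U_t$.

- Every response to the left of $p$ has $y_{t'}(a)/y_t(a)\ge1$.
- For $a^-$, this ratio is at least $0.08\,\Sigma_t/k$.
- For the $J\le n$ responses to the right of $p$, the product of the ratios is at least
$$\prod_{j=1}^J\frac{j-0.52}{j+1.48}=\frac{0.48\cdot1.48}{(J+0.48)(J+1.48)}\ge\frac{0.71}{D^2}.$$

The product over all responses equals one. Hence $y_{t'}(a^+)\le18kD^2y_t(a^+)/\Sigma_t$. By (5),
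$$Z_{t'}\ge\frac{e^{-h}}{y_{t'}(a^+)}\ge\frac{Z_t\Sigma_t}{110\,kD^2}.$$
Multiplying by $U_{t'}\ge U_t$ completes the proof. ∎

### C.4 Feasibility passes the delay to the other prompt

**Lemma C.4 (Hand-off).** *Suppose the prompt is split below $p$ throughout $I$, where $\Psi=\Psi(I)\ge R^{90}$ and $k\le\Psi^{0.6}$. Then there is a set $I'$ with $\Psi(I')\ge\Psi^{1.8}/k$ such that, throughout $I'$:*

- *each response of this prompt with $x_a\ne p$ has probability at most $3k\Psi^{-1.8}$;*
- *the other prompt has mean position within $\frac14$ of $p$.*

*Proof.* Lemma C.2 provides $t\in I$ with $\Sigma_t\ge\Psi^{0.95}\ge200kD$. So Lemma C.3 applies, and $z_t<p-\frac14$.

*Step 1 (the minimizer must pass $p$).* Suppose $z_T\le p+\frac14$. Pair each position $x\ge p+1$ with the position $x'=2p+1-x\le p$. Then
$$Q_T(x)-Q_T(x')=U_T(x-x')(2p+1-2z_T)\ge U_T/2.$$
By Lemma C.1(a,b), the mass at $x$ is at most $e^{2h}$ times the mass at $x'$. The positions up to $p$ thus have mass at least $1/(1+e^{2h})>0.49$. This contradicts (4), so $z_T>p+\frac14$.

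*Step 2 (the passage is slow).* Let $I'=\{t'\in[t,T):|z_{t'}-p|\le\frac14\}$. After time $t$, each step moves $z$ by at most $1/15$. The steps in $I'$ therefore move it by a total of at least $\frac12-\frac1{15}>0.4$. Lemmas C.1(e) and C.3 give
$$\Psi(I')\ge\frac{0.8}\Lambda\cdot\frac{\Psi^{1.9}}{110\,kD^2}\ge\frac{\Psi^{1.9}}{140\,kR}\ge\frac{\Psi^{1.8}}k.$$

*Step 3 (the other prompt waits).* For $t'\in I'$, Lemma C.3 gives $\Sigma_{t'}\ge\Psi^{1.8}/k$, and with it the probability bound. The mean of this prompt is then within $3k^2D\Psi^{-1.8}\le3D\Psi^{-0.6}\le\frac18$ of $p$. The second claim follows from (2). ∎

### C.5 Proof of Theorem 1

*Step 1 (the first delay).* Let $I_0$ be the set of steps at which prompt 2 has $U_t\le u_0$. Whenever this inequality holds, each of its responses has probability at most $4/W$. Position $0$ then has mass at least $\frac12$, and $|\bar x_2|\le D^2/W\le\frac18$.

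By (4), prompt 2 must have $U_T>u_0$. Since $Z_t\ge W/2$ on $I_0$, we obtain $u_0\le2\kappa\Psi(I_0)/W$. That is,
$$\Psi(I_0)\ge\frac W{4\Lambda}\ge R^{99}.$$
By (2), prompt 1 is split below $\frac12$ throughout $I_0$.

*Step 2 (iteration).* Apply Lemma C.4 with $p=\frac12,1,\frac32,\dots,\frac n2$, alternating between the prompts. This produces sets $I_1,\dots,I_n$. Write $\Psi_j=\Psi(I_j)$.

The first application has $k=2n+2\le R$ and gives $\Psi_1\ge R^{177}$. In all later ones, $k\le R^{101}\le\Psi_j^{0.6}$. The hypotheses therefore hold at each stage, and $\Psi_{j+1}\ge\Psi_j^{1.2}$. We conclude that
$$\Psi_j\ge R^{99\cdot1.2^j}.$$
Since $1.2^4>2$, part 1 follows.

*Step 3 (the remaining claims).* Take $t\in I_n$, and let $a$ be an optimal response of the prompt used in the last application. Then
$$\pi_t(a)\le3\Psi_{n-1}^{-1.2}\le2^{-2^{n/4}}.$$
Consider the coordinate vector of $a$ minus its mean over that prompt's block. It is orthogonal to the kernel of the Fisher matrix, and its Rayleigh quotient is at most $\pi_t(a)$. This proves part 3.

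Each logit moves by at most $h$ per step, so $\pi_t(a)\ge e^{-2hT}/k$. Hence $e^{2hT}\ge\Psi_{n-1}^{0.6}/3$, which gives $T\ge1.2^n\ge2^{n/4}$. This is part 2. ∎

## D ZO-LBPG (Proof of Corollary 1)

The main task is to show that the algorithm stops before its estimation errors accumulate beyond $h$.

### D.1 The barrier has few nearly critical values

**Lemma D.1.** *For each $\eta>0$ there is a set $\mathcal C$ of at most $5D^3$ numbers such that every strictly feasible $\theta$ satisfies*
$$\operatorname{dist}(B(\theta),\mathcal C)\le45D^2K\,\|\nabla B(\theta)\|.$$

*Proof.* Put $v=V_{g_1}-\frac12$, $\phi(v)=\eta\log(\nu^2-v^2)$ and $\lambda=\phi'(v)$. The function $\phi^*(\lambda)=\max_{|v'|<\nu}(\phi(v')-\lambda v')$ is $\nu$-Lipschitz. Define
$$L_s(x;\lambda)=1-\frac{(x-n)^2}{D^2}+(-1)^s\frac{\lambda x}D,$$
and let $\bar L_s$ be its mean at prompt $s$. By concavity of $\phi$,
$$B=\tfrac12(\bar L_1+\bar L_2)+\phi^*(\lambda).$$

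Write $G=\|\nabla B\|$. By (1), $\pi(a\mid s)\,|L_s(x_a;\lambda)-\bar L_s|\le2G$ for every response. In particular, the position $x_s$ of a most likely response at prompt $s$ satisfies $|L_s(x_s;\lambda)-\bar L_s|\le2KG$.

By (3), one prompt has responses at two distinct positions $x,x'$, each with probability at least $1/(11DK)$. Their values of $L_s$ differ by at most $44DKG$. On the other hand,
$$L_s(x;\lambda)-L_s(x';\lambda)=\frac{x-x'}D\Big((-1)^s\lambda-\frac{x+x'-2n}D\Big).$$
So $\lambda$ is within $44D^2KG$ of some $\lambda'\in\frac1D\mathbb Z\cap[-2,2]$.

The expression $\frac12\big(L_1(x_1;\lambda')+L_2(x_2;\lambda')\big)+\phi^*(\lambda')$ is $1$-Lipschitz in $\lambda'$, so it is within $45D^2KG$ of $B$. It takes at most $(D+1)D(4D+1)\le5D^3$ values. ∎

### D.2 Proof of the corollary

Set $L_V=\sqrt2(1-\gamma)^{-3/2}$ and $c=\frac32\big(\ell/(36L_V)\big)^2$. These are the constants of Chen et al. for $m=2$, and they depend only on $n$ and $\gamma$. Choose
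$$\Lambda=\Big\lceil1+\frac8{3c}\Big\rceil,\qquad\nu=h^2,\qquad C_n=\frac{10^4\Lambda D^5K}h.$$

We use the following facts from Chen et al. (2026, Lemma 4.1, Theorems 4.1 and 4.2, and Lemma D.2). None of them needs the Fisher assumption. Write $B_t=B(\theta^{(t)})$, $G_t=\|\nabla B(\theta^{(t)})\|$ and $\Delta_t=\widehat g_t-\nabla B(\theta^{(t)})$. With probability at least $1-T\delta$, every update satisfies:

- $\alpha_i\ge c\eta$ and $\frac34\alpha_i\le\underline\alpha_i\le\alpha_i$;
- each gradient estimate has error at most $w_g$, and $\|\Delta_t\|\le(1+\frac8{3c})w_g+\frac\eta8$;
- $B_{t+1}-B_t\ge\frac{\psi_t}2(G_t^2-\|\Delta_t\|^2)$.

Their step rule also enforces $\psi_t\le1$ and $\psi_t\|\widehat g_t\|\le\min_i\sqrt{\underline\alpha_i}$. We work on this event.

*Step 1 (multipliers and steps).* The updates have the form of Definition 1 with $\lambda_{i,t}=\eta/\underline\alpha_i\le4/(3c)$ and $\|e_t\|\le\psi_t\Lambda w_g$. The smaller margin is at most $\nu$, so each step has length at most $\sqrt\nu=h$.

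*Step 2 (ascent).* Since $\Lambda w_g\le\eta/24$, we have $\|\Delta_t\|\le\eta/6$. An update requires $\|\widehat g_t\|>\eta/2$. Therefore
$$G_t\ge\frac\eta3,\qquad\psi_tG_t\le\frac43h\le1,\qquad B_{t+1}-B_t\ge\frac38\psi_tG_t^2.$$

*Step 3 (total step size).* The intervals $[B_t,\,B_t+\frac38\psi_tG_t^2)$ are disjoint. Let $P=46D^2K$. By Lemma D.1, each point $b$ of the $t$-th interval satisfies $G_t\ge\max\{\eta/3,\operatorname{dist}(b,\mathcal C)/P\}$. Integrating $G_t^{-2}$ over these intervals gives
$$\frac38\sum_t\psi_t\le|\mathcal C|\int_{\mathbb R}\frac{db}{\max\{\eta/3,|b|/P\}^2}=\frac{12|\mathcal C|P}\eta.$$
Hence $\sum_t\psi_t\le10^4D^5K/\eta$.

*Step 4 (conclusion).* Steps 1 and 3 give $\sum_t\|e_t\|\le h$, so the iterates form a safe $(\Lambda,h)$-run. If the output has gap at most $1/100$, then Theorem 1 yields
$$2^{2^{n/4}}\le\sum_t\psi_t\le C_n/\eta.$$
Since $\psi_t\le1$, both claims follow. ∎

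## E The Barrier Flow

### E.1 Proof of Theorem 2

Write $B=V_r+\phi(V_g)$ and $\lambda=\phi'(V_g)$, and let $\alpha$ be the smallest margin. Let $L=r+\lambda g$, with mean $\bar L_s$ at prompt $s$.

*Step 1 (safety).* This step holds for any $\eta\le\nu$. Suppose $\alpha=\eta\ell/2$. The other margin, if there is one, is at least $3\alpha$. So $|\lambda|\ge4/(3\ell)$, and $\lambda\nabla V_g$ points inward. Since $\|\nabla V_r\|\le1$ and $\|\nabla V_g\|\ge\ell$, we get $\dot\alpha>0$.

Thus $\alpha\ge\eta\ell/2$ at all times, and $1+|\lambda|\le\Lambda:=3/\ell$. The total increase of $B$ is at most $1+2\eta\log(1/\nu)\le3$.

*Step 2 (a large advantage must shrink).* Suppose the gap exceeds $\varepsilon$ at time $t_0$. By weak duality, the gap is at most $2\eta+\max_{s,a}(L(s,a)-\bar L_s)$. Fix $(s,a)$ for which $f:=L(s,a)-\bar L_s$ is at least $\varepsilon/2$ at time $t_0$.

For this prompt, put $y_b=e^{-\theta_{s,b}}$ and $Z=\sum_b1/y_b$. Then
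$$\prod_by_b=1,\qquad Z\ge1,\qquad\dot y_b=-\frac{L(s,b)-\bar L_s}{SZ}.$$
In particular, $y_b(t_0)\le Y:=1+\Lambda t_0$.

While $f\ge\varepsilon/4$, positivity of $y_a$ gives $\int_{t_0}^tdt'/(SZ)\le4Y/\varepsilon$. Every $y_b$ therefore stays below $5\Lambda Y/\varepsilon$, and the product identity gives $Z\le K(5\Lambda Y/\varepsilon)^{K-1}$. So $f$ falls to $\varepsilon/4$ at some time
$$t_1\le t_0+SK\big(5\Lambda(1+\Lambda t_0)/\varepsilon\big)^K.\tag{8}$$

*Step 3 (few values of $f$ are nearly critical).* Let $\mathcal L$ consist of $0$ and all multipliers at which two responses of one prompt, with different $g$, have equal $L$. Then $|\mathcal L|\le SK^2$. For any two responses of a prompt $s'$,
$$|L(s',b)-L(s',b')|\ge\operatorname{dist}(\lambda,\mathcal L)\,|g(s',b)-g(s',b')|.$$
Average over the prompt and over independent draws of $b,b'$ from the policy. By (1),
$$2\|\nabla B\|_1\ge\operatorname{dist}(\lambda,\mathcal L)\,\|\nabla V_g\|_1.$$

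Now suppose $\|\nabla B\|_1\le\eta$. If $\alpha\le\nu/2$, this inequality gives $\operatorname{dist}(\lambda,\mathcal L)\le2\eta/\ell$. Otherwise $|\lambda|\le2\eta/\nu$. Moreover, a most likely response $b$ at prompt $s$ has $|L(s,b)-\bar L_s|\le SK\eta$. Hence $f$ is within $2SK\eta/(\ell\nu)$ of one of the at most $SK^3$ numbers
$$r(s,a)-r(s,b)+\lambda'\big(g(s,a)-g(s,b)\big),\qquad\lambda'\in\mathcal L.$$
By the choice of $\eta$, these neighborhoods have total length at most $\varepsilon/8$.

*Step 4 (progress).* During $[t_0,t_1]$, the value of $f$ crosses $[\varepsilon/4,\varepsilon/2]$. By Step 3, it has total variation at least $\varepsilon/8$ over the times at which $\|\nabla B\|\ge\eta/\sqrt{SK}$. Step 1 gives $\|\nabla f\|\le\Lambda+2\eta/\alpha^2\le11/(\eta\ell^2)$. Since $\dot B=\|\nabla B\|^2$ and $|\dot f|\le\|\nabla f\|\,\|\nabla B\|$,
$$B(t_1)-B(t_0)\ge\frac{\varepsilon\eta^2\ell^2}{88\sqrt{SK}}.$$
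By Step 1, this can happen only polynomially many times. Iterating (8) that many times from $t_0=0$ proves the theorem. ∎

### E.2 Proof of Corollary 2

Sample a smooth flow on a bounded time interval with spacing $\psi$. The result has the form of Definition 1, with step lengths and cumulative error of order $\psi$. For small $\psi$, Theorem 1 therefore applies to any feasible flow whose multipliers obey the bound $\Lambda$. Let $\ell=1/(22D^2)$.

*Two constraints.* Take $\Lambda=66D^2$ and $\nu=1/(16D)$. By Step 1 of Appendix E.1, the flow is feasible and its net multiplier satisfies $1+|\lambda|\le\Lambda$. Theorem 1 gives the claim.

*One constraint.* Take $\beta=\ell/4$, $\nu=\beta/200$ and $\Lambda=1+8/\ell^2$. In $\mathcal M(n,\Lambda,\nu)$, keep only the first constraint and replace the reward by $r'=\beta r+(1-\beta)g_2$. The flow becomes
$$\dot\theta=\beta\big(\nabla V_r+\lambda'\nabla V_{g_1}\big),\qquad\lambda'=\frac{\eta/\alpha_1-(1-\beta)}\beta.$$
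At $\alpha_1=\nu$ we have $\lambda'\le-2/\ell$, so $\dot\alpha_1<0$ by Lemma 1. At $\alpha_1=\eta\ell/2$ we have $\lambda'>1/\ell$, so $\dot\alpha_1>0$. Hence $\alpha_1$ stays in $[\eta\ell/2,\nu]$. The flow thus obeys both original constraints, and $|\lambda'|\le8/\ell^2$.

Comparing with the feasible policy $\pi^*$, the gap for $r'$ is at least $\beta$ times the gap for $r$, minus $\nu$. A gap of $\beta/200=\Theta(n^{-2})$ for $r'$ therefore forces a gap of at most $1/100$ for $r$. By Theorem 1, this takes time at least $2^{2^{n/4}}$. ∎
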